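# Approximating images with curved edges by convex regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image is an adequate approximation to noisy data, in the sense of Davies and Meise, if the normalized sums of its residuals are small on every set of a given family. We ask whether convex regularization within this region can recover curved edges at the optimal rate. We observe $N$ points of a square grid with a uniformly random offset, in Gaussian noise of known level, and measure mean squared error at these points. For images which are $C^\alpha$ apart from a jump along a $C^\alpha$ curve, $\alpha>1$, the minimax rate is $N^{-\alpha/(\alpha+1)}$.

Weighted thin plate splines cannot improve on $N^{-1/2}$, however the weights are chosen. In contrast, for each $\alpha$ we construct a convex measure of roughness whose minimizer over the region attains the minimax rate up to a factor $\log^8N$. The sets are bounded by algebraic arcs of degree $\lceil\alpha\rceil-1$, and the minimization is a cone program of polynomial size. A second convex functional, for which we have no efficient algorithm, gives a penalized least squares fit which always lies in the region. It attains the minimax rate for all $\alpha>1$ at once, without a logarithm.

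Both constructions use optimal transport from the noise to a finite list of candidates $p_j$ with probabilities $\pi_j$. For every such list this yields a convex penalty with risk at most $\min_j\{|f-p_j|^2+2\sigma^2\log(1/\pi_j)\}$, and the constant 2 is best possible.

Keywords: Approximation; Residuals; Edges; Convex penalties; Optimal transport

## 1 Contents

Section 2 reviews earlier work and fixes the model and the concept of approximation. Section 3 shows that weighted thin plate splines fail at an edge. In Section 4 we construct convex penalties from lists of candidates and prove a sharp oracle inequality, Theorem 4.2. Section 5 applies the construction locally and combines it with sets bounded by lines and arcs. The rates of convergence, Theorems 6.1 and 6.2, are derived in Section 6.

## 2 Non-parametric regression for images

### 2.1 Previous work

Davies and Meise (2005) first specify which functions fit the data, by bounding sums of residuals over a family of sets, and then look for a smooth function among them. For images they use squares and weighted thin plate splines. They remark that the outcome depends on the family and that sets bounded by lines or arcs are possible. Hotz et al (2012) use wedges in this way, without a claim of optimality.

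Rates for convex regularization under such constraints are known for Sobolev and Besov classes (Grasmair et al (2018)) and, with constraints on frame coefficients, for bounded variation (del Álamo et al (2021)). Haltmeier et al (2022) give a survey. These rates do not improve when the edges become smoother. Candès and Guo (2002) proposed minimizing total variation under curvelet constraints in order to restore edges.

Optimal rates for smooth edges are themselves well known in related models (Korostelev and Tsybakov (1993)). Curvelets are nearly optimal for $C^2$ edges (Candès and Donoho (2004)). Wedgelets (Donoho (1999)) search over partitions, and bandlets (Dossal et al (2011)) reach higher orders by searching over bases. We know of no earlier convex penalty which attains the rates for $\alpha>2$.

Oracle inequalities with leading constant one hold for exponential weights (Leung and Barron (2006)) and for $Q$-aggregation (Dai et al (2012)), with a larger remainder than ours. Neither method is in general least squares with a convex penalty on the fitted function.

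### 2.2 The model and the rate of convergence

Let $N=n^2$. The design points $t_i$ are the points $((j,k)+U)/n$, $0\le j,k<n$, where $U$ is uniform on $[0,1)^2$ and is observed. We identify a function with its vector of values and write the data as

$$y=f+\sigma Z ,\tag{1}$$

where $Z$ is standard Gaussian in $\mathbb R^N$ and independent of $U$. The Euclidean norm is $|\cdot|$.

Some randomness in the design is needed. On a fixed grid an edge of any smoothness can weave through one row and assign its $n$ values freely, so that no rate better than $N^{-1/2}$ is possible. Our upper bounds use the design only through

$$\mathbb E|g|^2=N\int_{[0,1]^2}g(x)^2\,dx.\tag{2}$$

Let $\alpha>1$ and $m=\lceil\alpha\rceil-1$. A function on $\mathbb R^2$ has $C^\alpha$ norm at most $B$ if its derivatives of orders $0,\dots,m$ are bounded by $B$, and those of order $m$ are Hölder with exponent $\alpha-m$ and constant $B$. The class $\mathcal F(\alpha,B)$ consists of the images

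$$f=f_0+f_1\mathbf 1_{\{\phi>0\}},$$

where $f_0,f_1,\phi$ have $C^\alpha$ norm at most $B$ and $|\phi|+|\nabla\phi|\ge1/B$ everywhere.

We shall use the following consequence of the definition. There is an $r_0(\alpha,B)>0$ such that, on any square of side at most $r_0$ whose closure meets $\{\phi=0\}$, one partial derivative of $\phi$ is bounded away from zero. By the implicit function theorem the edge in such a square lies on a graph over one of the axes, with bounded $C^\alpha$ norm.

### 2.3 Approximation and regularization

Let $\mathcal C$ be a family of non-empty sets of design points which includes the singletons. Put

$$\|z\|_{\mathcal C}=\max_{T\in\mathcal C}\frac{|\sum_{t_i\in T}z_i|}{\sqrt{\#T}},\qquad 
\|g\|_*=\min\Big\{\sum_T|a_T|\sqrt{\#T}:\ g=\sum_Ta_T\mathbf 1_T\Big\}.$$

These norms are dual, and $\|z\|_{\mathcal C}\le|z|\le\|z\|_*$. The adequate approximations form the region

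$$\mathcal A=\{g:\|y-g\|_{\mathcal C}\le\sigma\kappa_N\},\qquad \kappa_N=\sqrt{2\log(2N^2\#\mathcal C)}.\tag{3}$$

A union bound gives $\mathbb P(f\notin\mathcal A)\le N^{-2}$.

A convex functional $R$ can be used in two ways. We can minimize $R$ over $\mathcal A$. We can also use $R$ as a penalty in least squares and arrange that the solution belongs to $\mathcal A$, as Davies and Meise do by raising weights. We treat both.

The letters $c,C$ denote positive constants which may change from line to line. They are absolute in Section 3, depend only on $m$ in Section 5, and depend only on $\alpha,B,\sigma$ in Section 6.

## 3 Weighted thin plate splines at an edge

A weighted thin plate spline minimizes

$$\sum_i\lambda_i(y_i-g(t_i))^2+J(g),\qquad J(g)=\int_{[0,1]^2}(g_{11}^2+2g_{12}^2+g_{22}^2),$$

where subscripts denote derivatives. The next result covers every rule for choosing the weights, and hence every family $\mathcal C$ on which a rule might be based.

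**Theorem 3.1** *Let $f=\mathbf 1_{\{x_1>1/2\}}$. Let $g$ be a weighted thin plate spline whose weights $\lambda_i\ge0$ depend in any way on $y$, $U$ and $f$. For all sufficiently large $N$,*
$$N^{-1}\mathbb E|g-f|^2\ge c\min(\sigma^2,1)\,N^{-1/2}.$$

**Proof.** Fix $U$ and rescale so that the grid has spacing one. Let $\Omega$ be the symmetric matrix for which $w^t\Omega w$ is the least value of $J$ among functions interpolating $w$. Interpolation by disjoint bumps shows that $\|\Omega\|\le C$. The normal equations are

$$\lambda_i(y_i-g_i)=(\Omega g)_i.\tag{4}$$

Put $v=\Omega f$. We first show that $|v_i|\ge\varepsilon_0$ for at least $cn$ indices, where $\varepsilon_0>0$ is absolute. The minimal interpolant $h$ of $f$ satisfies $J(h,\psi)=\sum_iv_i\psi(t_i)$ for all $\psi\in H^2$. A smooth transition between two adjacent columns shows that $J(h)\le Cn$.

Place $\lfloor n/(2\rho)\rfloor$ disjoint discs of radius $\rho\ge8$ with centres on the edge. On at least half of them the contribution $J_D(h)$ to $J(h)$ is at most $C\rho$. Let $D$ be such a disc and put $\varepsilon=\max_{t_i\in D}|v_i|$.

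Write $h=h_0+h_1$, where $h_0$ is the $J$-orthogonal projection of $h$ onto $H^2_0(D)$. Then $J(h_0)\le C\rho^2\varepsilon\sup|h_0|$, and Sobolev's inequality gives $\sup h_0^2\le C\rho^2J(h_0)$. Hence $\sup|h_0|\le C\rho^4\varepsilon$.

The function $h_1$ is biharmonic in $D$ and $J_D(h_1)\le C\rho$. By the interior estimate for biharmonic functions, its second derivatives on the concentric disc of radius $\rho/2$ are at most $C\rho^{-1}J_D(h_1)^{1/2}\le C\rho^{-1/2}$. Near the centre, a second difference of $f$ across the edge has absolute value one. Therefore

$$1\le C\rho^{-1/2}+C\rho^4\varepsilon .$$

A large fixed $\rho$ gives $\varepsilon\ge\varepsilon_0$, as required.

Now put $e=g-f$. Suppose that $|v_i|\ge\varepsilon_0$, $|Z_i|\ge1$ and $Z_iv_i<0$. If both $|e_i|<\sigma$ and $|(\Omega e)_i|<\varepsilon_0$, then $y_i-g_i$ and $(\Omega g)_i$ are non-zero and have opposite signs, contrary to (4). Thus

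$$e_i^2+(\Omega e)_i^2\ge\min(\sigma,\varepsilon_0)^2 .$$

The expected number of such indices is at least $cn$. Since $|e|^2+|\Omega e|^2\le C|e|^2$, the theorem follows. □

## 4 Convex penalties from a list of candidates

In this section the design is fixed and arbitrary.

### 4.1 The construction

Let $p_1,\dots,p_M$ be distinct points of a Euclidean space $W$ with standard Gaussian measure $\gamma$. Let $\mathcal K\subset W$ be closed and convex. Given offsets $b_1,\dots,b_M$, define the cells

$$A_j=\{u\in W:\langle u,p_i-p_j\rangle\le b_i-b_j\text{ for all }i\}$$

and the functional

$$R(g)=\sup_{u\in\mathcal K}\ \min_j\{b_j+\langle u,g-p_j\rangle\}.\tag{5}$$

For fixed $u$ the minimum is $\langle u,g\rangle$ plus a constant. So $R$ is convex and lower semicontinuous, and it is finite if $\mathcal K$ is bounded. For $u\in A_j$ the minimum is attained at $j$. Consequently

$$b_j+\langle u,g-p_j\rangle\le R(g)\le b_j+\sup_{u'\in\mathcal K}\langle u',g-p_j\rangle,\qquad u\in A_j\cap\mathcal K.\tag{6}$$

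In particular $A_j\cap\mathcal K$ is contained in the subdifferential $\partial R(p_j)$.

The idea is to choose the offsets so that every candidate receives a prescribed share of the noise distribution as its subdifferential. This is possible by the existence theorem of semi-discrete optimal transport (Aurenhammer et al (1998)), whose short proof we include.

**Lemma 4.1** *Let $\gamma(\mathcal K)>0$, $\pi_j>0$ and $\sum_j\pi_j\le1$. There are offsets such that $\gamma(A_j\cap\mathcal K)\ge\pi_j\gamma(\mathcal K)$ for all $j$.*

**Proof.** We may suppose that $\sum\pi_j=1$. Let $\mu$ be $\gamma$ conditioned on $\mathcal K$ and put

$$\Phi(b)=\int\max_j\{\langle u,p_j\rangle-b_j\}\,d\mu(u)+\sum_j\pi_jb_j.$$

Adding a constant to all the $b_j$ does not change $\Phi$. If $\min_jb_j=0$, then $\Phi(b)\ge\sum_j\pi_jb_j-\max_j|p_j|\int|u|\,d\mu$. So $\Phi$ attains its minimum. Ties in the maximum have measure zero, and hence $\Phi$ is differentiable with $\partial\Phi/\partial b_j=\pi_j-\mu(A_j)$. These derivatives vanish at the minimum. □

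Talagrand's (1996) inequality states that a probability measure $\nu$ can be coupled with $\gamma$ so that the mean squared distance is at most twice the relative entropy of $\nu$ with respect to $\gamma$. Take for $\nu$ the measure $\gamma$ conditioned on a set $A$, and write $d(\cdot,A)$ for the distance to $A$. This gives

$$\mathbb E\,d(Z,A)^2\le2\log(1/\gamma(A)).\tag{7}$$

### 4.2 An oracle inequality

Take $W=\mathbb R^N$ and $\mathcal K=\{u:\|u\|_{\mathcal C}\le\kappa\}$ with $0<\kappa\le\infty$. Let $R$ be given by (5) with the offsets of Lemma 4.1. For $\tau>0$ let $\hat f_\tau$ be the solution of

$$\text{minimize}\quad\tfrac12|y-g|^2+\tau R(g).\tag{8}$$

Put $L_j=-\log(\pi_j\gamma(\mathcal K))$. This equals $\log(1/\pi_j)$ for $\kappa=\infty$, and exceeds it by at most $2N^{-2}$ for $\kappa=\kappa_N$ and $N\ge2$.

**Theorem 4.2**

*(a) For all data, $\|y-\hat f_\tau\|_{\mathcal C}\le\tau\kappa$. In particular $\hat f_\sigma\in\mathcal A$ if $\kappa=\kappa_N$.*

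*(b) Under (1), for every $f\in\mathbb R^N$ and $\tau\ge\sigma$,*
$$\mathbb E|\hat f_\tau-f|^2\le\min_j\{|f-p_j|^2+2\tau^2L_j\}.$$

*(c) For each $j$ and $x>0$, with probability at least $1-e^{-x}$,*
$$|\hat f_\tau-f|^2\le|f-p_j|^2+2\big(\tau\sqrt{L_j}+\sigma\sqrt x\big)^2\quad\text{for all }\tau\ge\sigma .$$

*(d) Let $0<\varepsilon<1$. For all large $N$ there are $N$ candidates such that every estimator has risk at least $(2-\varepsilon)\sigma^2\log N$ at one of them.*

**Proof.** (a) The optimality condition for (8) is $(y-\hat f_\tau)/\tau\in\partial R(\hat f_\tau)$. For finite $\kappa$, (5) gives $R(g+w)-R(g)\le\kappa\|w\|_*$. By duality every subgradient of $R$ belongs to $\mathcal K$.

(b) and (c). Write $\hat f=\hat f_\tau$ and $A=A_j\cap\mathcal K$. For $u\in A$, monotonicity of the subdifferential gives $\langle y-\hat f-\tau u,\hat f-p_j\rangle\ge0$. Therefore

$$\begin{aligned}|\hat f-f|^2+|\hat f-p_j|^2-|f-p_j|^2&=2\langle\hat f-f,\hat f-p_j\rangle\\&\le2\langle\sigma Z-\tau u,\hat f-p_j\rangle\\&\le|\sigma Z-\tau u|^2+|\hat f-p_j|^2 .\end{aligned}$$

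We minimize over $u$ and use the convexity of $d(\cdot,A)$ to obtain

$$|\hat f-f|^2-|f-p_j|^2\le\tau^2d(\sigma Z/\tau,A)^2\le\big(\sigma d(Z,A)+(\tau-\sigma)d(0,A)\big)^2 .$$

By Jensen's inequality and (7), $d(0,A)\le\mathbb E\,d(Z,A)\le\sqrt{2L_j}$. Now (b) follows from (7) and Minkowski's inequality. Since $d(\cdot,A)$ is 1-Lipschitz, Gaussian concentration gives $d(Z,A)\le\sqrt{2L_j}+\sqrt{2x}$ with probability at least $1-e^{-x}$. This proves (c).

(d) We use the standard single spike argument. Let $p_j$ be $a\sigma$ times the $j$th unit vector, where $a^2=(2-\varepsilon/2)\log N$, and draw $j$ uniformly. The posterior probability of an index increases with its observation. The true coordinate is $\sigma(a+O_{\mathbb P}(1))$, and the number of other coordinates which exceed it tends to infinity in probability. So the posterior probability of the true index tends to zero, and the Bayes risk is at least $(1-o(1))a^2\sigma^2$. □

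Bounding the risk of (8) by the distance from the noise to a subdifferential is a known device; see Oymak and Hassibi (2016). What is new here is the choice of $R$ which makes all these distances small at once. Nothing is assumed about the candidates, such as boundedness or incoherence. The functional does not depend on $\sigma$, and by (c) any data-dependent upper bound for $\sigma$ can be used as $\tau$.

As an example, let $\mathcal F\subset\mathbb R^N$ be any set, convex or not, with an $\varepsilon$-net of $M$ points. Then least squares with a suitable convex penalty has risk at most $\varepsilon^2+2\sigma^2\log M$ on $\mathcal F$.

### 4.3 From Gaussian noise to arbitrary residuals

Inequality (7) says that a cell is close to most Gaussian vectors. To minimize $R$ over $\mathcal A$ we need it to be close to *every* vector which passes suitable tests. The following result of Helly type supplies this.

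**Lemma 4.3** *Let $L\ge1$. Let $A\subset W$ be an intersection of at most $e^L$ closed half-spaces, with $\gamma(A)\ge e^{-L}$. Suppose that*
$$|\langle z,v\rangle|\le\sqrt L\,|v|$$
*whenever $v$ is a linear combination of at most $3280L^2$ of their normals. Then $d(z,A)\le9\sqrt L$.*

**Proof.** Suppose not. The continuous function $t\mapsto\mathbb E\,d(tz+Z,A)$ is at most $\sqrt{2L}$ at $t=0$ by (7). It exceeds $9\sqrt L$ at $t=1$ by Jensen's inequality. Choose $t\in(0,1)$ at which it equals $9\sqrt L$.

Put $X=tz+Z$ and $v=X-\Pi_AX$, where $\Pi$ denotes the nearest point projection. Then $\mathbb E|v|=9\sqrt L$. The Gaussian Poincaré inequality gives $\operatorname{Var}|v|\le1$, so $\mathbb E|v|^2\le82L$.

Let $V$ be the span of the normals of the constraints active at $\Pi_AX$, and let $r=\dim V$. Then $v\in V$. The map $x\mapsto x-\Pi_Ax$ is Lipschitz and piecewise affine, and almost surely its derivative at $X$ is $\Pi_V$. Gaussian integration by parts, as in Meyer and Woodroofe (2000), gives

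$$\mathbb Er=\mathbb E\langle Z,v\rangle\le\big(82L\,\mathbb E|\Pi_VZ|^2\big)^{1/2}.\tag{9}$$

Let $M$ be the number of half-spaces, and let $V_S$ be the span of a set $S$ of normals. Since $\mathbb E\exp(|\Pi_{V_S}Z|^2/4)\le2^{\#S/2}$,

$$\mathbb E\sum_S(\sqrt2M)^{-\#S}\exp(|\Pi_{V_S}Z|^2/4)\le(1+1/M)^M\le e .$$

We have $V=V_S$ for some $S$ with $\#S=r$. Jensen's inequality therefore yields

$$\mathbb E|\Pi_VZ|^2\le4+4\log(\sqrt2M)\,\mathbb Er\le4+6L\,\mathbb Er .$$

Together with (9) this gives $\mathbb Er\le820L^2$.

By the inequalities of Markov and Chebyshev, the events

$$r>3280L^2,\qquad|v|<7\sqrt L,\qquad d(Z,A)>4\sqrt L$$

have probabilities at most $1/4$, $1/4$ and $1/8$. Take an outcome for which none of them occurs. The set $A$ lies in the half-space $\{u:\langle v,u-\Pi_AX\rangle\le0\}$, and the hypothesis applies to $v$. Hence

$$4\sqrt L\ge d(Z,A)\ge\frac{\langle v,Z-\Pi_AX\rangle}{|v|}=|v|-\frac{t\langle v,z\rangle}{|v|}\ge6\sqrt L ,$$

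which is a contradiction. □

## 5 A measure of roughness for images

### 5.1 Sets bounded by lines and arcs

A *trapezoid* is a set

$$\{x:x_1\in I,\ a(x_1)<x_2<b(x_1)\}.$$

Here $I$ is an interval or a point, and $a,b$ are continuous functions whose graphs lie on algebraic curves of degree at most $m$. Either inequality may be replaced by $\le$. The boundaries are line segments for $\alpha\le2$, and line segments or conic arcs for $2<\alpha\le3$.

Let $\mathcal C_m$ consist of the non-empty sets of design points cut out by trapezoids. In this section $\mathcal C=\mathcal C_m$, and "polynomial" means polynomial of degree at most $m$.

We use two standard facts about cylindrical decompositions (Basu et al (2006)).

(i) Given $r\ge1$ polynomials, any trapezoid can be partitioned into at most $Cr^3$ trapezoids on which they all have constant sign ($-$, $0$ or $+$).

(ii) $\#\mathcal C_m\le N^C$.

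For (i), adjoin the two boundary curves and pass to distinct irreducible factors. By Bézout's theorem, intersections, singular points, vertical tangents and vertical asymptotes occur at $O(r^2)$ abscissae. Between consecutive abscissae the curves form $O(r)$ disjoint continuous graphs, and each exceptional vertical line is cut into $O(r)$ pieces. The same description shows that trapezoids are semi-algebraic sets of bounded complexity. They therefore form a Vapnik–Chervonenkis class, which gives (ii).

**Lemma 5.1** *Suppose that $v$ vanishes outside a square and, within the square, equals a polynomial on each sign class of $r\ge1$ given polynomials. Then*
$$\|v\|_*\le Cr^{3/2}\sqrt{\log N}\,|v|.$$

**Proof.** Partition the square as in (i) and let $T$ be one piece. By (i) again, each set $T\cap\{\pm v>s\}$ is a disjoint union of at most $C$ trapezoids. Let $v_{(1)}\ge v_{(2)}\ge\dots$ be the absolute values of $v$ at the design points of $T$. Integration over the level $s$ gives

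$$\|v\mathbf 1_T\|_*\le C\int_0^\infty\sqrt{\#\{l:v_{(l)}>s\}}\,ds=C\sum_lv_{(l)}(\sqrt l-\sqrt{l-1})\le C\sqrt{\log N}\,|v\mathbf 1_T| .$$

Sum over the pieces and apply the Cauchy–Schwarz inequality. □

### 5.2 The functional

Let $\mathcal Q_j$ be the half-open dyadic squares of side $2^{-j}$ in $Q_0=[0,1)^2$. Define $k$ by

$$2^{k-1}<N^{1/(\alpha+1)}\le2^k,$$

and call the members of $\mathcal Q_k$ *blocks*. Let $P_Q$ be the orthogonal projection of $\mathbb R^N$ onto the vectors which equal a polynomial on $Q$ and vanish elsewhere. Put

$$\Delta_Qg=\sum_{Q'\text{ child of }Q}P_{Q'}g-P_Qg\quad(Q\in\mathcal Q_j,\ j<k),\qquad\Delta_Qg=g\mathbf 1_Q-P_Qg\quad(Q\in\mathcal Q_k).$$

Together with $P_{Q_0}$ these are mutually orthogonal projections which sum to the identity, as in Alpert (1993).

For a block $Q$ let $W_Q$ be the range of $\Delta_Q$. Its list of candidates $\mathcal D_Q\subset W_Q$ consists of the vectors

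$$\Delta_Q\big(q_1\mathbf 1_{\{q_2>0\}}\big).$$

Here $q_2$ is any polynomial, and $q_1$ is a polynomial whose coefficients, when it is expanded about the centre of $Q$, belong to $N^{-2}\mathbb Z\cap[-N,N]$. The list contains $0$. There are at most $N^C$ choices of $q_1$ and of the set of design points in $\{q_2>0\}$. We can therefore fix $L=C\log N\ge1$ with $2\#\mathcal D_Q\le e^L$.

By Lemma 4.1 with $\mathcal K=W_Q$, there are offsets for which every cell has Gaussian measure at least $1/(2\#\mathcal D_Q)$. Divide these offsets by $\sqrt L$, which shrinks the cells by the same factor. Denote the resulting offsets and cells by $b_p$ and $A_p$. For $w\in W_Q$ put

$$R_Q(w)=9|w|+\sup_{u\in W_Q,\ \|u\|_{\mathcal C}\le10}\ \min_{p\in\mathcal D_Q}\{b_p+\langle u,w-p\rangle\}.$$

Our measure of roughness is the finite convex function

$$R_\alpha(g)=\sum_{j<k}\sum_{Q\in\mathcal Q_j}|\Delta_Qg|+\sum_{Q\in\mathcal Q_k}R_Q(\Delta_Qg).\tag{10}$$

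It depends on $\alpha$ and the design, but not on $B$ or $\sigma$.

### 5.3 A bound without a stochastic model

**Theorem 5.2** *Let $f,g\in\mathbb R^N$ and $\eta>0$ satisfy $\|g-f\|_{\mathcal C}\le\eta$ and $R_\alpha(g)\le R_\alpha(f)$. For each block let $\Delta_Qf=p_Q+\Delta_Q\delta_Q$ with $p_Q\in\mathcal D_Q$ and $\delta_Q\in\mathbb R^N$. Put $\theta=C_0\eta\log^{7/2}N$, where $C_0$ is a sufficiently large constant depending on $m$. Then*

$$|g-f|^2\le\theta^2+324\,\theta^2\,\#\{Q:p_Q\ne0\}+76\,\theta\sum_{Q\in\mathcal Q_k}\|\delta_Q\|_*+4\theta\sum_{j<k}\sum_{Q\in\mathcal Q_j}\min(\theta,|\Delta_Qf|).\tag{11}$$

**Proof.** Put $e=g-f$ and $e_Q=\Delta_Qe$. Suppose that $v=P_Qe$, or that $v=e_Q$ with $Q$ larger than a block. Then $|v|^2=\langle e,v\rangle\le\eta\|v\|_*$, and Lemma 5.1 gives

$$|v|\le C\eta\sqrt{\log N}\le\theta.\tag{12}$$

For the squares larger than a block it follows that

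$$|\Delta_Qg|-|\Delta_Qf|\ge|e_Q|-2\min(|e_Q|,|\Delta_Qf|)\ge|e_Q|^2/\theta-2\min(\theta,|\Delta_Qf|).\tag{13}$$

Now let $Q$ be a block. Write $p=p_Q$, $\delta=\delta_Q$ and $z=e_Q/\theta$. By (i), $\|e\mathbf 1_Q\|_{\mathcal C}\le C\eta$. With (12) this gives $\|z\|_{\mathcal C}\le1$.

The normals of $A_p$ are the vectors $p'-p$ with $p'\in\mathcal D_Q$. A linear combination $v$ of at most $3280L^2$ of them lies in $W_Q$ and satisfies the hypothesis of Lemma 5.1 with $r\le C\log^2N$. Thus

$$|\langle z,v\rangle|=|\langle e,v\rangle|/\theta\le\eta\|v\|_*/\theta\le|v|$$

if $C_0$ is large enough. We apply Lemma 4.3 to $\sqrt Lz$ and $\sqrt LA_p$ and obtain a point $u\in A_p$ with $|u-z|\le9$. It satisfies $\|u\|_{\mathcal C}\le10$, so it may be used in (6).

Put $w=\Delta_Qg$, so that $w-p=e_Q+\Delta_Q\delta$. The lower bound in (6) gives

$$\begin{aligned}R_Q(w)&\ge9|w|+b_p+\langle z,w-p\rangle-9|w-p|\\&\ge9|p|+b_p+\langle z,w-p\rangle-18|w-p|\,\mathbf 1_{\{p\ne0\}}.\end{aligned}$$

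The upper bound gives $R_Q(\Delta_Qf)\le9|p|+b_p+19\|\delta\|_*$. Furthermore

$$\langle z,w-p\rangle\ge|e_Q|^2/\theta-\|\delta\|_*,\qquad|w-p|\le|e_Q|+\|\delta\|_* .$$

Since $18|e_Q|\le|e_Q|^2/(2\theta)+162\theta$, we conclude that

$$R_Q(\Delta_Qg)-R_Q(\Delta_Qf)\ge\frac{|e_Q|^2}{2\theta}-162\,\theta\,\mathbf 1_{\{p\ne0\}}-38\|\delta\|_* .\tag{14}$$

The left-hand sides of (13) and (14) sum to $R_\alpha(g)-R_\alpha(f)\le0$. Multiply the summed inequality by $2\theta$. Then (11) follows from $|e|^2=|P_{Q_0}e|^2+\sum_Q|e_Q|^2$ and (12). □

### 5.4 Computation

By linear programming duality, $R_Q(w)-9|w|$ is the minimum of $\sum_p\omega_pb_p+10\|\delta\|_*$ over probability vectors $\omega$ and vectors $\delta$ with $w=\sum_p\omega_pp+\Delta_Q\delta$. Minimizing $R_\alpha$ over $\mathcal A$ is therefore a second order cone program whose size is polynomial in $N$, for fixed $m$.

Suitable offsets can be found by simulation. Let $M=\#\mathcal D_Q$ and draw $S=NM^4$ standard Gaussian vectors in $W_Q$. Assign $S/M$ of them to each candidate so as to maximize the sum of the inner products. The dual variables of this assignment problem are offsets for which each cell contains its assigned vectors.

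As the offsets vary, the cell of a given candidate runs through preimages of orthants in $\mathbb R^{M-1}$. These form a Vapnik–Chervonenkis class of dimension less than $M$. The largest difference between empirical and Gaussian measure on this class has expectation at most $C\sqrt{M/S}$. By the bounded differences inequality it exceeds its expectation by $1/(4M)$ with probability at most $\exp(-NM^2/8)$. So, with probability tending to one, all cells in all blocks have the required measure $1/(2M)$.

The degree of the polynomial size bound is large, and we make no claim of practical efficiency.

## 6 Asymptotics

### 6.1 The penalized fit

Let $\alpha'$ run through the values $1+i/\lceil\log N\rceil$, $1\le i\le N$, and let $B'$ run through $1,\dots,N$. For each pair choose a smallest $\varepsilon$-net of $\mathcal F(\alpha',B')$ in $L^2[0,1]^2$, consisting of members of the class, with $\varepsilon^2=N^{-\alpha'/(\alpha'+1)}$. Spread the mass $N^{-2}$ evenly over it.

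Evaluate all these functions on the design, and merge equal vectors by adding their masses. Let $\hat f$ be the solution of (8) for this list, with $\tau=\sigma$, $\kappa=\kappa_N$ and any family $\mathcal C$ as in Section 2.3.

**Theorem 6.1**

*(a) The fit $\hat f$ always belongs to $\mathcal A$. For every $\alpha>1$ and $B$, and all large $N$,*
$$\sup_{f\in\mathcal F(\alpha,B)}N^{-1}\mathbb E|\hat f-f|^2\le CN^{-\alpha/(\alpha+1)}.$$

*(b) For $B\ge B_0(\alpha)$ and all large $N$, every estimator $\tilde f$ satisfies*
$$\sup_{f\in\mathcal F(\alpha,B)}N^{-1}\mathbb E|\tilde f-f|^2\ge cN^{-\alpha/(\alpha+1)}.$$

**Proof.** (a) The first claim is Theorem 4.2(a). For large $N$ one of the listed values $\alpha'$ satisfies $m<\alpha'\le\alpha$ and $\alpha-\alpha'\le1/\log N$. Then $\mathcal F(\alpha,B)\subset\mathcal F(\alpha',\lceil2B\rceil)$.

A ball of $C^{\alpha'}$ on a $d$-dimensional cube has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-d/\alpha'})$ elements (van der Vaart and Wellner (1996), Theorem 2.7.1). The constant can be taken uniform for $\alpha'$ near $\alpha$. We apply this to $f_0$ and $f_1$ with $d=2$ and $\delta=c\varepsilon$. We apply it also to the boundedly many graphs which describe the edge, with $d=1$ and $\delta=c\varepsilon^2$.

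The net of the class thus has at most $\exp(C\varepsilon^{-2/\alpha'})$ elements. Use Theorem 4.2(b), given $U$, with the element nearest to $f$ in $L^2$. Averaging over $U$ by (2) gives

$$\mathbb E|\hat f-f|^2\le N\varepsilon^2+2\sigma^2\big(C\varepsilon^{-2/\alpha'}+2\log N+1\big)\le CN^{1/(\alpha'+1)}\le CN^{1/(\alpha+1)}.$$

(b) Put $q=\lceil n^{(\alpha-1)/(\alpha+1)}\rceil$, $\ell=q/n$ and $\delta=1/(2nq)$, so that $\delta\le\ell^\alpha$. Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $0\le\psi\le1$. For $\omega_l\in\{0,1\}$ let $f_\omega$ be the indicator of the set above the graph of

$$a_\omega(x_1)=\tfrac14+x_1/q+\delta\sum_{l=0}^{\lfloor1/\ell\rfloor-1}\omega_l\,\psi(x_1/\ell-l).$$

The choice $\phi=\arctan(x_2-a_\omega(x_1))$ shows that $f_\omega\in\mathcal F(\alpha,B_0)$.

The region switched by $\omega_l$ has area $c\delta\ell=c/(2N)$. It contains at most one design point. Indeed, at two distinct design points which are fewer than $q$ columns apart, the values of $x_2-x_1/q$ differ by at least $1/(nq)>\delta$. By (2) the region is therefore occupied with probability $c/2$.

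Give the $\omega_l$ independent fair priors. Conditionally on $U$, an occupied region provides exactly one noisy observation of its $\omega_l$. It thus contributes a positive constant, depending on $\sigma$, to the Bayes risk. The total is at least $c/\ell\ge cN^{1/(\alpha+1)}$. □

### 6.2 The smoothest adequate approximation

**Theorem 6.2** *Let $\alpha>1$ and $\mathcal C=\mathcal C_m$. Let $f^*$ be any minimizer of the convex functional $R_\alpha$ over the region $\mathcal A$ of (3). For every $B$ and all large $N$,*
$$\sup_{f\in\mathcal F(\alpha,B)}N^{-1}\mathbb E|f^*-f|^2\le CN^{-\alpha/(\alpha+1)}\log^8N .$$

**Proof.** A minimizer exists because $\mathcal A$ is compact. By (ii), $\kappa_N\le C\sqrt{\log N}$. If $f\in\mathcal A$, then Theorem 5.2 applies with $g=f^*$ and $\eta=2\sigma\kappa_N$, so that $\theta\le C\log^4N$. We bound the expectation of each term in (11).

Call a dyadic square an edge square if its closure meets $\{\phi=0\}$. There are at most $C2^j$ of them in $\mathcal Q_j$. For an edge square put

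$$F_Q=(q_0+q_1\mathbf 1_{\{q_2>0\}})\mathbf 1_Q,$$

where $q_0,q_1,q_2$ are the Taylor polynomials of degree $m$ of $f_0,f_1,\phi$ at its centre. For any other square let $F_Q$ be the Taylor polynomial of $f$ multiplied by $\mathbf 1_Q$.

On an edge square in $\mathcal Q_j$ the sets $\{\phi>0\}$ and $\{q_2>0\}$ differ only where $|\phi|\le C2^{-j\alpha}$. By the property stated in Section 2.2, this part of the square has area at most $C2^{-j(1+\alpha)}$. Hence (2) gives

$$\mathbb E|f\mathbf 1_Q-F_Q|\le\begin{cases}C\sqrt N\,2^{-j(1+\alpha)/2}&\text{for edge squares,}\\ C\sqrt N\,2^{-j(1+\alpha)}&\text{for other squares.}\end{cases}\tag{15}$$

Summing over a level we obtain

$$\mathbb E\sum_{Q\in\mathcal Q_j}|f\mathbf 1_Q-F_Q|\le C\sqrt N\,2^{-j(\alpha-1)/2}.\tag{16}$$

This is summable in $j$. So almost surely, for each block $Q$,

$$f\mathbf 1_Q-F_Q=\sum_{j>k}\ \sum_{Q'\in\mathcal Q_j,\ Q'\subset Q}\big(F_{Q'}-F_{Q''}\mathbf 1_{Q'}\big),$$

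where $Q''$ is the parent of $Q'$. Lemma 5.1 applies to each summand with $r=2$. By (16),

$$\mathbb E\sum_{Q\in\mathcal Q_k}\|f\mathbf 1_Q-F_Q\|_*\le C\sqrt{N\log N}\,2^{-k(\alpha-1)/2}\le CN^{1/(\alpha+1)}\sqrt{\log N}.\tag{17}$$

In the edge blocks round the coefficients of $q_1$ to $N^{-2}\mathbb Z$ and call the resulting vector $\tilde F_Q$. In the other blocks put $\tilde F_Q=F_Q$. Set

$$p_Q=\Delta_Q\tilde F_Q,\qquad\delta_Q=f\mathbf 1_Q-\tilde F_Q .$$

For $N\ge B$ we have $p_Q\in\mathcal D_Q$. The norm $\|\cdot\|_*$ is at most the sum of the absolute values, so rounding adds at most $C/N$ to (17). Moreover $p_Q=0$ except in the edge blocks, of which there are at most $CN^{1/(\alpha+1)}$.

It remains to bound the last sum in (11). The edge squares contribute at most $C\theta2^k$. For the other squares $\Delta_QF_Q=0$, and so $|\Delta_Qf|\le|f\mathbf 1_Q-F_Q|$. By (15) their expected contribution is at most

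$$\sum_j4^j\min\big(\theta,C\sqrt N\,2^{-j(1+\alpha)}\big)\le C(\theta+1)N^{1/(\alpha+1)},$$

as is seen by splitting the sum where $4^j=N^{1/(\alpha+1)}$. Altogether,

$$\mathbb E\big[|f^*-f|^2\,\mathbf 1_{\{f\in\mathcal A\}}\big]\le CN^{1/(\alpha+1)}\log^8N .$$

Finally, $\mathcal C$ contains the singletons, so we always have $|f^*-f|^2\le2\sigma^2(N\kappa_N^2+|Z|^2)$. Since $\mathbb P(f\notin\mathcal A)\le N^{-2}$, the Cauchy–Schwarz inequality shows that this event contributes at most $C\log N$. □

We have not proved that a single functional of polynomial size works for all $\alpha$. Nor do the results decide whether the exact minimizer of $J$, or of total variation, over the region defined by $\mathcal C_m$ attains the minimax rate.
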